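\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\XOS}{\mathit{XOS}}
\newcommand{\SA}{\mathit{SA}}
\newcommand{\SI}{\mathit{SI}}

\begin{document}
\title{Tight Risk-Free Guarantees for Subadditive Bidders\\ in Sequential Auctions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A bidder with a monotone valuation, worth $1$ on the whole set of $m$ items, competes in a sequential first-price or second-price auction against an adversary with budget $B\in(0,1)$. How much profit can she guarantee? For fractionally subadditive (XOS) valuations, Narayan, Rayaprolu and Vetta showed that the worst-case answer is $(1-\sqrt B)^2$, up to an additive $1/\sqrt m$. They left general subadditive valuations open. We show that for subadditive valuations and every fixed $B$ the worst-case answer is
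\[
\max_{k\in\mathbb Z_{\ge1}}\Big(\frac1{k+1}-\frac Bk\Big)+\Theta\Big(\frac1m\Big),
\]
where the last term is positive and its constants may depend on $B$. The same limit holds for identical items, as those authors conjectured. For XOS valuations we replace their estimate by an exact formula, $\max_{1\le k\le m}\big(\frac km-\frac{kB}{m-k+1}\big)$, valid for every $m$ and $B$. All our lower bounds come from one strategy. It can be implemented with polynomially many value queries, with high probability and up to a small additive loss.
\end{abstract}

\section{Introduction}

How much can a bidder safely earn in a sequential auction if all she knows about her rivals is how much money they have? Narayan, Rayaprolu and Vetta~\cite{NRV} posed this question as a zero-sum game. Bidder~1 has value $B_1$ for the whole collection of $m$ items. An adversary may spend up to $B_2<B_1$, and he wants to keep her profit low. The profit she can guarantee, in the worst case over a class of valuations, is the \emph{risk-free profitability} of that class. The main theorem of~\cite{NRV} states that for XOS valuations this quantity tends to $(\sqrt{B_1}-\sqrt{B_2})^2$ as $m$ grows.

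Their strategy chooses an additive function that lies below the valuation and agrees with it on the whole collection. It then bids a fixed fraction of that function. A general complement-free (subadditive) valuation need not have such a function, and approximating it by one can lose a factor of order $\log m$~\cite{BR11}. The guarantee obtained in this way vanishes as $m$ grows, and~\cite{NRV} gives a non-vanishing guarantee beyond XOS only for identical items.

We show that no such loss is necessary. Every subadditive bidder can guarantee
\[
\max_{k\in\mathbb Z_{\ge1}}\Big(\frac{B_1}{k+1}-\frac{B_2}{k}\Big),
\]
however many items there are, and for every budget this is asymptotically the best possible. Our strategy bids according to the value of a \emph{random} set of the unsold items. The same strategy attains the risk-free profitability of the XOS class exactly, for every number of items.

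\subsection{Related Literature}

The closest work is~\cite{NRV}. Normalize so that $B_1=1$ and $B_2=B$, and write
\[
f(B)=(1-\sqrt B)^2,\qquad t_k(B)=\frac1{k+1}-\frac Bk,\qquad t^*(B)=\max_{k\in\mathbb Z_{\ge1}}t_k(B).
\]
For XOS valuations, \cite{NRV} proves a lower bound of $f(B)$ and an upper bound of $f(B)+1/\sqrt m$. For subadditive valuations on identical items, it proves a lower bound of $t^*(B)-O(1/m)$ by bidding the constant $B/(m-k+1)$ until $k$ items are won. That bound is shown to be asymptotically tight when $B<\frac14$ and when $B=(\frac k{k+1})^2$, and it is conjectured to be tight for all $B$. The function $t^*$ is thus theirs, and our general lower bound extends their constant-price bound to distinct items.

Our strategy draws on the connection between bidding games and random play, which began with Richman games~\cite{LLPU}. Peres, Schramm, Sheffield and Wilson~\cite{PSSW} showed that the value of a random-turn selection game is the expected payoff of a random subset, and they used sampling to find good moves. Connections with biased random play are known for mean-payoff games in which bids are paid to a bank~\cite{AHI}. Safe bidding strategies are also used in fair division; see, for example,~\cite{BF}. In these games money has no value in itself, whereas our bidder's payments are subtracted from her profit.

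Estimates for the value of a random subset under XOS and subadditive valuations are standard; see Feige~\cite{Fei09}. For \emph{simultaneous} auctions, Feldman, Fu, Gravin and Lucier~\cite{FFGL} showed that a subadditive bidder facing a known price distribution can earn half her value minus the expected total price. This is an analogue of the bound $t_1$. Related arguments with several independent bid vectors appear in recent work on maximin shares~\cite{LS,MMS}.

Finally, Fikioris, Kleinberg, Kolumbus, Mansour and Tardos~\cite{FKKMT} gave a pacing rule that wins a budget-proportional share of $m$ rounds, up to $O(\sqrt m)$, against any budgeted opponent. Our adversary uses their rule in Section~\ref{ss:identical}.

\subsection{Overview and Results}

Section~\ref{s:model} defines the game, and Section~\ref{s:example} illustrates the main ideas with three items.

Section~\ref{s:xos} starts with the lower bound on which the paper rests (Theorem~\ref{thm:general}). With any monotone valuation and any $k$, Bidder~1 can guarantee the average value of a set of $k$ items minus $kB/(m-k+1)$. We then match this bound with an additive valuation. The risk-free profitability of XOS valuations on $m$ items is therefore exactly
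\begin{equation}\label{eq:F}
F_m(B)=\max_{1\le k\le m}\Big(\frac km-\frac{kB}{m-k+1}\Big).
\end{equation}
For fixed $B$ this equals $f(B)+(1-\sqrt B)/m+O(1/m^2)$, which strengthens both halves of the main theorem of~\cite{NRV}.

Section~\ref{s:sa} contains our main result. For every fixed $B\in(0,1)$, the risk-free profitability of subadditive valuations is $t^*(B)+\Theta(1/m)$ (Theorems~\ref{thm:sa-lb} and~\ref{thm:sa-ub}). We then show that identical items are asymptotically the worst case in any class closed under relabelling and averaging. This proves the conjecture of~\cite{NRV} (Theorem~\ref{thm:conj}).

\section{The Model}\label{s:model}

\subsection{Sequential Auctions and Valuation Functions}

The items of $I=\{a_1,\dots,a_m\}$ are sold in this order, one per round. A \emph{valuation} is a function $v:2^I\to[0,1]$ that is monotone and satisfies $v(\emptyset)=0$ and $v(I)=1$. It is \emph{subadditive} if $v(S\cup T)\le v(S)+v(T)$ for all $S$ and $T$. It is \emph{XOS} if it is a pointwise maximum of non-negative additive functions. Additive valuations are submodular, submodular valuations are XOS, and XOS valuations are subadditive~\cite{LLN}. The items are \emph{identical} if $v(S)$ depends only on $|S|$.

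We write $\XOS_m$ and $\SA_m$ for the XOS and subadditive valuations on $m$ items, and $\SI_m$ for the subadditive valuations on $m$ identical items. We also write $x^+=\max(x,0)$.

\subsection{Bidding against an Adversary}

Bidder~1 has valuation $v$, and the adversary starts with budget $B\in(0,1)$. In each round both submit non-negative bids, and his bid may not exceed his remaining budget. The higher bid wins, ties are broken by an arbitrary rule, and the winner and the price are announced. Our proofs use only one property of the payment rule:
\begin{quote}
\emph{the winner pays at least the losing bid and at most the winning bid.}
\end{quote}
They therefore cover first-price and second-price auctions together.

The profit of Bidder~1 is the value of the set she wins minus her payments. Let $\pi_1^*(v,B)$ be the supremum of the profits that she can guarantee with a deterministic strategy. Thus ``guarantee'' allows an arbitrarily small loss, which serves only to avoid ties. The risk-free profitability of a class $\mathcal C$ is
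\[
\cP(\mathcal C,B)=\inf_{v\in\mathcal C}\pi_1^*(v,B).
\]
Each of our upper bounds comes from a deterministic strategy for the adversary that limits her profit in every play. These bounds consequently also hold if she may randomize. Table~\ref{tab} compares our results with the earlier ones.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|}
\hline
Valuation Class & Bounds in~\cite{NRV} & This Paper\\
\hline
Additive, Submodular, XOS & between $f(B)$ and $f(B)+1/\sqrt m$ & exactly $F_m(B)$\\
Subadditive & no positive limiting lower bound & $t^*(B)+\Theta(1/m)$\\
Subadditive (Identical) & limit $t^*(B)$ if $B<\frac14$ or $B=(\frac k{k+1})^2$ & limit $t^*(B)$ for all $B$\\
\hline
\end{tabular}
\caption{Risk-free profitability in sequential auctions, for fixed $B\in(0,1)$.}\label{tab}
\end{table}

\section{Example: A Triangular Additive Auction}\label{s:example}

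Consider three items with additive values $3,2,1$ and an adversary with budget $3$. After normalization, $B=\frac12$.

\medskip\noindent{\tt The Adversary.} He bids $2$ until he wins an item, then bids $1$ until he wins another, and then bids $0$. Whichever item Bidder~1 wins first, she gains at most $1$ on it, and she gains nothing on later items. Her normalized profit is thus at most $\frac16$. With three items of equal value and the same budget she could guarantee $\frac5{24}$~\cite[Section~3]{NRV}, so equal values are not the worst case.

\medskip\noindent{\tt Bidder 1.} She bids just above $2$, $1$ and $0$ in the three rounds, and stops once she wins. The adversary cannot afford to win both of the first two rounds. She therefore earns almost $1$.

\medskip
We call the adversary's strategy a \emph{ladder}. In general, a ladder is a sequence $y_0\ge y_1\ge\dots\ge0$ whose sum is at most the budget, and he bids $y_\ell$ when he has won $\ell$ items. A ladder is always affordable, since he pays each $y_\ell$ at most once.

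Suppose that Bidder~1 faces a ladder and buys a uniformly random set of $k$ items at his bids. The $m-k$ items she loses divide her purchases into $m-k+1$ runs, each of expected length $k/(m-k+1)$. She pays $y_\ell$ per item in run $\ell$, so her expected payment is at most $kB/(m-k+1)$. In the example, $k=1$ gives an average value of $2$ and an average payment of $1$. We next show that she can secure this average profit in \emph{every} play, against any strategy.

\section{Exact Bounds for XOS Valuation Functions}\label{s:xos}

\subsection{A Lower Bound for Every Valuation}

Let $\mu_k(v)$ be the average of $v(K)$ over the sets $K\subseteq I$ of size $k$, and let
\[
\Phi(v,B)=\max_{0\le k\le m}\Big(\mu_k(v)-\frac{kB}{m-k+1}\Big).
\]

\begin{theorem}\label{thm:general}
For every valuation $v$, we have $\pi_1^*(v,B)\ge\Phi(v,B)$.
\end{theorem}

\begin{proof}
A \emph{state} $(S,R,b)$ records the items $S$ won by Bidder~1, the unsold items $R$, and the adversary's remaining budget $b$. Put $r=|R|$. For $0\le k\le r$, let $K$ be a uniformly random $k$-subset of $R$, and define
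\[
\phi_k(S,R,b)=\mathbb E\,v(S\cup K)-\frac{kb}{r-k+1},\qquad
\phi(S,R,b)=\max_{0\le k\le r}\phi_k(S,R,b).
\]
Then $\phi(\emptyset,I,B)=\Phi(v,B)$ and $\phi(S,\emptyset,b)=v(S)$.

\begin{claim}\label{clm:step}
Let $a\in R$, and write $S'=S\cup\{a\}$ and $R'=R\setminus\{a\}$. For every $p\in[0,b]$,
\[
\phi(S,R,b)\le\max\big\{\phi(S',R',b)-p,\ \ \phi(S,R',b-p)\big\}.
\]
\end{claim}

\begin{proof}
We bound each $\phi_k(S,R,b)$ by the right-hand side. For $k=0$ we have $\phi_0(S,R,b)=v(S)=\phi_0(S,R',b-p)$. For $k=r$, since $p\le b$,
\[
\phi_r(S,R,b)=v(S\cup R)-rb\le\phi_{r-1}(S',R',b)-p.
\]
For $0<k<r$ we show that
\begin{equation}\label{eq:identity}
\phi_k(S,R,b)=\frac kr\Big(\phi_{k-1}(S',R',b)-p\Big)+\frac{r-k}r\,\phi_k(S,R',b-p).
\end{equation}
The expected values on the two sides agree, by conditioning on the event $a\in K$, which has probability $k/r$. The terms subtracted on the right add up to
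\[
\frac kr\Big(\frac{(k-1)b}{r-k+1}+p\Big)+\frac{r-k}r\cdot\frac{k(b-p)}{r-k}
=\frac kr\Big(\frac{(k-1)b}{r-k+1}+b\Big)=\frac{kb}{r-k+1}.
\]
This proves~\eqref{eq:identity}. A convex combination of two numbers is at most their maximum, so the claim follows.
\end{proof}

Fix $\delta>0$. When item $a$ is offered in state $(S,R,b)$, Bidder~1 computes
\[
x=\phi(S',R',b)-\phi(S,R,b)
\]
and bids any amount in $(x,x+\delta]$. Monotonicity gives $\phi(S,R',b)\le\phi(S',R',b)$, so Claim~\ref{clm:step} with $p=0$ shows that $x\ge0$. There are two possibilities.

\medskip\noindent$\bullet$ {\em Bidder~1 wins the item.} She pays at most $x+\delta$, and $\phi$ increases by $x$.

\medskip\noindent$\bullet$ {\em The adversary wins the item.} He pays some $p$ with $x<p\le b$. Then $\phi(S',R',b)-p<\phi(S,R,b)$, so Claim~\ref{clm:step} forces $\phi(S,R',b-p)\ge\phi(S,R,b)$.

\medskip
In each round, therefore, $\phi$ minus her total payment falls by at most $\delta$. This quantity starts at $\Phi(v,B)$ and ends equal to her profit. She earns at least $\Phi(v,B)-m\delta$, and $\delta$ was arbitrary.
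\end{proof}

The strategy does not use the order of the unsold items, so it works even if the adversary chooses which item is sold next. It also needs only limited access to $v$. A \emph{value query} returns $v(S)$ for a given set $S$.

\begin{prop}\label{prop:queries}
Let $\varepsilon,\beta\in(0,\frac12)$. For every valuation $v$, Bidder~1 has a randomized strategy that makes $O(m^4\varepsilon^{-2}\log(m/\beta))$ value queries and, against any adversary, earns at least $\Phi(v,B)-\varepsilon$ with probability at least $1-\beta$.
\end{prop}

\begin{proof}
Take $\delta=\varepsilon/m$. Over the whole auction, the strategy above uses $O(m^2)$ expectations of random variables in $[0,1]$. Estimate each one when it is needed, from $O(\delta^{-2}\log(m/\beta))$ fresh samples. By Hoeffding's inequality and a union bound, all errors are below $\delta/4$ with probability at least $1-\beta$. In that event, the resulting estimate $\hat x$ satisfies $|\hat x-x|<\delta/2$ in every round. The bid $(\hat x+\delta/2)^+$ then lies in $(x,x+\delta]$, as required.
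\end{proof}

\subsection{The XOS Lower Bound}

\begin{theorem}\label{thm:xos-lb}
$\cP(\XOS_m,B)\ge F_m(B)$.
\end{theorem}

\begin{proof}
If $v$ is XOS, there is an additive function $\gamma\le v$ with $\gamma(I)=1$. A random $k$-set contains each item with probability $k/m$, so $\mu_k(v)\ge k/m$. Now apply Theorem~\ref{thm:general}.
\end{proof}

\subsection{The XOS Upper Bound}

We extend the example of Section~\ref{s:example}. For real $z\ge0$, let $\Delta(z)=\sum_{\ell=0}^\infty(z-\ell)^+$. This function is continuous. For every integer $j\ge1$,
\begin{equation}\label{eq:Delta}
\Delta(z)=jz-\frac{j(j-1)}2\qquad\text{when } j-1\le z\le j.
\end{equation}
Put $T=\Delta(m)=m(m+1)/2$.

\begin{theorem}\label{thm:xos-ub}
The additive valuation with $v(\{a_t\})=(m-t+1)/T$ satisfies $\pi_1^*(v,B)\le F_m(B)$ for every $B\in(0,1)$. Hence the additive, submodular and XOS valuations on $m$ items all have risk-free profitability exactly $F_m(B)$.
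\end{theorem}

\begin{proof}
Multiply all values and the budget by $T$. Choose $z\in(0,m)$ with $\Delta(z)=BT$. The adversary plays the ladder $y_\ell=(z-\ell)^+$.

Suppose that Bidder~1 wins $a_t$, having won $i$ earlier items. The adversary has then won $t-1-i$ items, so her gain on $a_t$ is at most
\[
(m-t+1)-\big(z-(t-1-i)\big)=m-z-i.
\]
Her successive wins have $i=0,1,2,\dots$, so her total profit is at most $\Delta(m-z)$.

Let $j=\lceil z\rceil$ and $k=m+1-j$. Then $1\le k\le m$ and $k-1\le m-z\le k$. By~\eqref{eq:Delta},
\[
\frac{\Delta(z)}j+\frac{\Delta(m-z)}k=m-\frac{j+k-2}2=\frac{m+1}2=\frac Tm.
\]
Her normalized profit is therefore at most
\[
\frac{\Delta(m-z)}T=\frac km-\frac{kB}j\le F_m(B).
\]
The last assertion follows from Theorem~\ref{thm:xos-lb}.
\end{proof}

The exact formula gives the true rate of convergence in the theorem of~\cite{NRV}.

\begin{corollary}
For all $m$ and $B$, we have $f(B)<\cP(\XOS_m,B)<f(B)+\frac1m$. For fixed $B$,
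\[
\cP(\XOS_m,B)=(1-\sqrt B)^2+\frac{1-\sqrt B}m+O\Big(\frac1{m^2}\Big).
\]
\end{corollary}

\begin{proof}
For $k=\lceil m(1-\sqrt B)\rceil$ we have $m-k+1>m\sqrt B$. Hence
\[
F_m(B)\ge\frac km\Big(1-\frac{mB}{m-k+1}\Big)>(1-\sqrt B)^2.
\]
Since $F_m(B)>0$, we may also allow $k=0$ in~\eqref{eq:F}. Write $j=m+1-k$ and $j^*=\sqrt{m(m+1)B}$. Expanding both sides shows that
\[
\frac km-\frac{kB}j=\Big(\sqrt{1+\tfrac1m}-\sqrt B\Big)^2-\frac{(j-j^*)^2}{mj}.
\]
The last fraction is non-negative. For $j=\lceil j^*\rceil\in\{1,\dots,m+1\}$ it is at most $1/(m^2\sqrt B)$. Both remaining statements now follow from
\[
\Big(\sqrt{1+\tfrac1m}-\sqrt B\Big)^2=f(B)+\frac1m-2\sqrt B\Big(\sqrt{1+\tfrac1m}-1\Big).\qedhere
\]
\end{proof}

\section{Tight Bounds for Subadditive Valuation Functions}\label{s:sa}

For $0\le B<1$, the numbers $t_k(B)$ are eventually positive and tend to zero as $k$ grows. So the maximum defining $t^*(B)$ is attained and is positive. Every $t_k$ has slope in $[-1,0)$, so $t^*$ is $1$-Lipschitz.

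\subsection{The Subadditive Lower Bound}

\begin{theorem}\label{thm:sa-lb}
For every $v\in\SA_m$ and every integer $k\ge1$,
\[
\pi_1^*(v,B)\ \ge\ \Phi(v,B)\ \ge\ \frac1{k+1}-\frac B{k+1/m}.
\]
In particular, if $k$ attains the maximum in $t^*(B)$, then
\[
\cP(\SA_m,B)\ge t^*(B)+\frac B{k(km+1)}.
\]
\end{theorem}

\begin{proof}
Let $n=k+1$. Choose $q_1,\dots,q_n\in\{\lfloor m/n\rfloor,\lceil m/n\rceil\}$ with sum $m$; some of them may be zero. Partition $I$ uniformly at random into sets of these sizes. By subadditivity, the values of the parts sum to at least $1$. The $i$th part is a uniformly random $q_i$-set, so
\[
\sum_{i=1}^n\mu_{q_i}(v)\ge1.
\]
Also $q_i\le(m+n-1)/n$, which gives $m-q_i+1\ge(km+1)/n$. Therefore
\[
\Phi(v,B)\ge\frac1n\sum_{i=1}^n\Big(\mu_{q_i}(v)-\frac{q_iB}{m-q_i+1}\Big)\ge\frac1n-\frac{mB}{km+1}.
\]
Theorem~\ref{thm:general} completes the proof.
\end{proof}

\subsection{The Subadditive Upper Bound}

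For the upper bound we fix the adversary's strategy first and build the valuation from the prices it creates.

\begin{lemma}\label{lem:hull}
Let $c:2^I\to\mathbb R_{\ge0}$ be monotone and let $\tau\ge0$. Suppose that the adversary has a strategy under which Bidder~1 pays at least $c(S)$ whenever she wins exactly the set $S$. Suppose also that
\begin{equation}\label{eq:partition}
n\tau+\sum_{i=1}^nc(S_i)\ge1
\end{equation}
for every partition of $I$ into $n\ge1$ non-empty sets $S_1,\dots,S_n$. Then $\cP(\SA_m,B)\le\tau$.
\end{lemma}

\begin{proof}
Let $u(S)$ be the minimum of $\sum_i(\tau+c(U_i))$ over all families of sets $U_i\subseteq I$ whose union contains $S$. The empty family gives $u(\emptyset)=0$. The function $u$ is monotone. It is subadditive because a cover of $S$ and a cover of $S'$ together cover $S\cup S'$.

Since $c$ is monotone, a cover of $I$ can be shrunk to a partition without increasing its cost. Thus $u(I)\ge1$ by~\eqref{eq:partition}, and $v=\min(1,u)$ belongs to $\SA_m$. Finally, $v(S)\le\tau+c(S)$ for every $S$, so Bidder~1 never earns more than $\tau$.
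\end{proof}

\begin{theorem}\label{thm:sa-ub}
If $m\ge1/(2B)$, then $\cP(\SA_m,B)\le t^*(B)+3/m$.
\end{theorem}

\begin{proof}
Set
\[
B_0=B-\frac1{2m}\ge0,\qquad \lambda=\frac{8B_0}{(m+1)^2},\qquad B'=\frac{m-1}{m+1}\,B_0.
\]
The adversary plays the ladder
\[
y_0=\frac{\lambda m}2+\frac1{2m},\qquad y_\ell=\lambda\Big(\frac m2-\ell\Big)^+\quad(\ell\ge1).
\]
By~\eqref{eq:Delta}, $\Delta(z)=j(z+\frac12)-\frac{j^2}2\le\frac12(z+\frac12)^2$. The ladder is therefore within his budget:
\[
\sum_\ell y_\ell=\frac1{2m}+\lambda\,\Delta\Big(\frac m2\Big)\le\frac1{2m}+\frac{\lambda(m+1)^2}8=B.
\]
Let $\ell(t,S)=|\{a_1,\dots,a_{t-1}\}\setminus S|$. If Bidder~1 wins exactly $S$, she pays at least
\[
c(S)=\sum_{t:\,a_t\in S}y_{\ell(t,S)}.
\]
Enlarging $S$ adds non-negative terms to this sum and cannot increase any $\ell(t,S)$. The ladder is non-increasing, so $c$ is monotone. We verify~\eqref{eq:partition} with $\tau=t^*(B')$.

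\medskip\noindent{\tt Case 1:} $n\ge2$.\\
Let $\theta=1-\frac1n\in[\frac12,1)$. Let $\ell_t$ count the items before $a_t$ that lie in a different part from $a_t$. Then $\sum_ic(S_i)=\sum_{t=1}^my_{\ell_t}$.

Consider the first $M\le m$ items, and suppose that $M_i$ of them lie in $S_i$. Counting the pairs that lie in different parts, and using $\sum_iM_i^2\ge M^2/n$, we get
\[
\sum_{t=1}^M\ell_t=\frac12\Big(M^2-\sum_iM_i^2\Big)\le\frac{\theta M^2}2.
\]
Every $y_\ell$ is non-negative and at least $\lambda(\frac m2-\ell)$. Hence
\[
\sum_ic(S_i)\ge\lambda\Big(\frac{mM}2-\frac{\theta M^2}2\Big)
=\lambda\Big(\frac{m^2}{8\theta}-\frac\theta2\Big(M-\frac m{2\theta}\Big)^2\Big).
\]
Since $m/(2\theta)\le m$, we may take $M$ to be an integer nearest to $m/(2\theta)$. This gives
\[
\sum_ic(S_i)\ge\lambda\Big(\frac{m^2}{8\theta}-\frac\theta8\Big)\ge\frac{\lambda(m^2-1)}{8\theta}=\frac{nB'}{n-1}.
\]
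On the other hand, $n\tau\ge n\,t_{n-1}(B')=1-\frac{nB'}{n-1}$. Adding the two inequalities proves~\eqref{eq:partition}.

\medskip\noindent{\tt Case 2:} $n=1$.\\
Here $c(I)=my_0=\frac12+\frac{\lambda m^2}2\ge\frac12+B'$, while $\tau\ge t_1(B')=\frac12-B'$. So~\eqref{eq:partition} holds again.

\medskip
Lemma~\ref{lem:hull} now gives $\cP(\SA_m,B)\le t^*(B')$. The theorem follows because $t^*$ is $1$-Lipschitz and $0\le B-B'=\frac1{2m}+\frac{2B_0}{m+1}<\frac3m$.
\end{proof}

Theorems~\ref{thm:sa-lb} and~\ref{thm:sa-ub} together show that $\cP(\SA_m,B)=t^*(B)+\Theta(1/m)$ for every fixed $B\in(0,1)$.

This limit is close to the XOS limit. We have $t_k(B)\ge t_{k+1}(B)$ exactly when $B\le\frac k{k+2}$, so $t^*=t_k$ on $[\frac{k-1}{k+1},\frac k{k+2}]$. At the left endpoint of this interval, $t^*/f=(k+\sqrt{k^2-1})/(2k)$, which increases with $k$. Since $f$ is convex, it suffices to compare the two functions at these endpoints. Thus $t^*(B)\ge\frac12f(B)$ for all $B$, and $t^*(B)>0.93f(B)$ for $B\ge\frac13$.

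\subsection{The Upper Bound with Identical Items}\label{ss:identical}

The valuation built above distinguishes early items from late ones. To treat identical items, the adversary must force a payment that depends only on how many items Bidder~1 wins. He can do so with the pacing rule of Fikioris et al.~\cite{FKKMT}. The next lemma is a variant of their Theorem~3.1, and we include a direct proof of the form we need.

\begin{lemma}\label{lem:pacing}
The adversary has a strategy under which, for every $k$, Bidder~1 pays at least $kB/(m-k+\sqrt m)$ whenever she wins exactly $k$ items.
\end{lemma}

\begin{proof}
Let $\eta=2/(\sqrt m+1)\in(0,1]$, so that $(2-\eta)/\eta=\sqrt m$. In round $t$ the adversary bids $\frac Bm(1+e_t)$, where $e_1=0$ and
\[
e_{t+1}=\begin{cases}e_t+\eta&\text{if Bidder~1 wins round }t,\\(1-\eta)e_t&\text{otherwise.}\end{cases}
\]
Every $e_t$ is non-negative. Let $W$ be the set of $k$ rounds she wins, and let $L$ be the set of the other rounds. Summing the changes in $e_t$ gives
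\begin{equation}\label{eq:first}
k=\frac{e_{m+1}}\eta+\sum_{t\in L}e_t.
\end{equation}
His winning bids therefore total $\frac Bm(m-k+\sum_{t\in L}e_t)\le B$. This holds for every possible sequence of winners, so each of his bids is affordable.

Put $E=\sum_{t\in W}e_t$. Summing the changes in $e_t^2$ gives
\[
2\eta E+\eta^2k=e_{m+1}^2+\eta(2-\eta)\sum_{t\in L}e_t^2.
\]
Applying the Cauchy--Schwarz inequality to~\eqref{eq:first}, we obtain
\[
k^2\le(2\eta E+\eta^2k)\Big(\frac1{\eta^2}+\frac{m-k}{\eta(2-\eta)}\Big)
=(2E+\eta k)\,\frac{m-k+\sqrt m}{2-\eta}.
\]
Rearranging, and using $1-\frac\eta2=\frac{\sqrt m}{\sqrt m+1}$, yields
\[
k+E\ge\Big(1-\frac\eta2\Big)\Big(k+\frac{k^2}{m-k+\sqrt m}\Big)=\frac{mk}{m-k+\sqrt m}.
\]
She pays at least $\frac Bm(k+E)$, which proves the lemma.
\end{proof}

It follows that Theorem~\ref{thm:general} is asymptotically tight for \emph{every} valuation on identical items, subadditive or not. For any valuation $v$, define its \emph{symmetrization} by $\bar v(S)=\mu_{|S|}(v)$. This is the average of $v$ over all relabellings of the items, so it is again a valuation. If the items are identical, then $\bar v=v$.

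\begin{theorem}\label{thm:sym}
For every valuation $v$,
\[
\pi_1^*(\bar v,B)\le\Phi(v,B)+\frac4{B\sqrt m}\le\pi_1^*(v,B)+\frac4{B\sqrt m}.
\]
Hence, in any class closed under relabelling and averaging, restricting to identical items raises the risk-free profitability by at most $4/(B\sqrt m)$.
\end{theorem}

\begin{proof}
The second inequality is Theorem~\ref{thm:general}. For the first we may assume $\sqrt m\ge2/B$, since $\pi_1^*\le1$ and $\Phi\ge0$. By Lemma~\ref{lem:pacing},
\[
\pi_1^*(\bar v,B)\le\max_{0\le k\le m}\Big(\mu_k(v)-\frac{kB}{m-k+\sqrt m}\Big).
\]
Let $k$ attain this maximum, and put $d=m-k$. The maximum is non-negative and $\mu_k(v)\le1$, so $kB\le d+\sqrt m$. This gives $(1+B)d\ge mB-\sqrt m\ge mB/2$, and thus $d\ge mB/4$. The maximum therefore exceeds $\Phi(v,B)$ by at most
\[
\frac{kB}{d+1}-\frac{kB}{d+\sqrt m}=\frac{kB}{d+\sqrt m}\cdot\frac{\sqrt m-1}{d+1}\le\frac{\sqrt m}d\le\frac4{B\sqrt m}.\qedhere
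\]
\end{proof}

We can now prove the conjecture of~\cite{NRV}.

\begin{theorem}\label{thm:conj}
For every $m$ and every $B\in(0,1)$,
\[
t^*(B)<\cP(\SI_m,B)\le t^*(B)+\frac7{B\sqrt m}.
\]
\end{theorem}

\begin{proof}
The lower bound follows from Theorem~\ref{thm:sa-lb}. If $m<1/(2B)$, then $7/(B\sqrt m)>1$ and the upper bound is trivial. Otherwise, note that $\SA_m$ is closed under relabelling and averaging. Theorems~\ref{thm:sym} and~\ref{thm:sa-ub} give
\[
\cP(\SI_m,B)\le\cP(\SA_m,B)+\frac4{B\sqrt m}\le t^*(B)+\frac3m+\frac4{B\sqrt m}\le t^*(B)+\frac7{B\sqrt m}.\qedhere
\]
\end{proof}

The limiting risk-free profitability in sequential auctions is now known for each of the classes in Table~\ref{tab}, at every budget. We have not determined the coefficient of $1/m$ for subadditive valuations, and we do not claim that the rate in Theorem~\ref{thm:conj} is optimal.

\end{document}
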